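# Superexponential Lower Bounds for Disjunctive Sum of Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** A disjunctive sum of squares proof certifies nonnegativity of a polynomial by covering the space with regions and giving a low-degree identity on each. We ask how many regions are needed when they may be tailored to the polynomial. For a random form of even degree $d\ge4$ in $n$ variables, shifted so that its values on the unit sphere lie within a factor of three of each other, we show that the least number of polyhedra or spherical caps is $n^{(1/4-1/(2d))n}$, up to a factor $2^{O(n)}$. The same form has a single identity of size $2^{O(n)}$. We prove a parallel result for matrix copositivity: subdivisions of the orthant need $n^{\Theta(n)}$ simplicial cones in the worst case, and we find the optimal dependence on the positivity margin over a polynomial range. Both lower bounds apply to simplicial branch-and-bound with any branching rule. Finally, we show that two cones suffice for every copositive $5\times5$ matrix.

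## 1 Introduction

A polynomial is a *sum of squares* (sos) if it equals $\sum_i g_i^2$ for some polynomials $g_i$. Such an identity proves nonnegativity and can be found by semidefinite programming. When a positive definite form $p$ is not sos, the classical remedy is to raise the degree. Suppose $p$ has $n$ variables and fixed degree $d$, and its values on the unit sphere are within a constant factor of each other. Reznick [12] showed that $\|x\|^{2N}p$ is then sos for some $N=O(n)$, which gives one identity of size $2^{O(n)}$.

Ahmadi, Dash, Hua, and Stellato [1] proposed to keep the degree at $d$ and use several identities, each valid on its own region. They proved that sufficiently small spherical caps, or sufficiently thin simplicial cones, work for every positive definite form. Their bound on the number of caps is $(1+2M)^n$, where $M$ depends on $p$ and is at least $\sqrt n$ [1, Theorem 6]. They note that exponential growth is to be expected from NP-hardness, and they suggest adapting the regions to the instance in order to use fewer of them.

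NP-hardness, however, gives no reason for the *base* of the exponential to grow with $n$. This leads to our question: *with the best choice of regions, do $2^{O(n)}$ low-degree identities suffice, so that the disjunctive approach matches the single identity it replaces?*

We show that the answer is negative for both kinds of regions. For example, a well-conditioned random quartic needs between $(cn^{1/8})^n$ and $(Cn^{1/8})^n$ of them. The lower bound allows arbitrary polyhedra, with any number of facets, chosen with full knowledge of the form. The upper bound is attained by the fixed caps of [1].

The closest earlier results concern a single region. The degree-$d$ sos bound on the maximum of a random form over the sphere has order $n^{d/4}$, while the maximum itself has order $\sqrt n$; see Hopkins, Shi, and Steurer [10] and Bhattiprolu, Guruswami, and Lee [3]. We determine how small a region must be to close this gap. For copositivity, simplicial partitions go back to Bundfuss and Dür [5] and were combined with semidefinite tests in [13]. A refinement of a simplicial cone into at most $n!$ pieces, adapted to a copositive matrix, appears in Ari and Hildebrand [2]. Exponential lower bounds for arbitrary branching are known in integer programming [7]. We are not aware of an earlier superexponential lower bound for either of our problems.

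### 1.1 Organization and Main Contributions

In Section 2, we define the number of identities needed by a form. In Section 3, we prove our main result (Theorem 1), which determines this number for random forms up to a factor $2^{O(n)}$. The result covers the whole range of accuracies, from a constant-factor bound to the bound that one region already gives.

In Section 4, we show that a copositive matrix with margin $\eta\ge n^{-1/4}\log n$ needs $\Theta(\eta^{-1/2})^n$ cones in the worst case (Theorem 5). It follows that the factorial upper bound is optimal up to a constant in the exponent. We also settle the case $n=5$ (Theorem 8). Section 5 lists some open problems.

## 2 Counting the Identities in a Disjunctive Proof

Some restriction on the regions is necessary, since a nonnegative $p$ has a trivial proof on the single region $\{p\ge0\}$. The following class contains the regions of both Positivstellensätze for forms in [1].

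**Definition 1.** Let $p$ be a form of even degree $d$.

(a) Let $\Omega=\{x\mid \ell_1(x)\ge0,\dots,\ell_s(x)\ge0\}$, where the $\ell_j$ are nonconstant affine functions. We say that $p$ is *certified on the polyhedron* $\Omega$ if there are polynomials $g_i$ and possibly empty index sets $I_i$ such that
$$p=\sum_i g_i^2\prod_{j\in I_i}\ell_j,\qquad 2\deg g_i+|I_i|\le d. \tag{1}$$

(b) Let $v$ be a unit vector, let $0<\delta\le1$, and write $x=tv+y$ with $y\perp v$. We say that $p$ is *certified on the cap* $\{\|y\|\le\delta|t|\}$ if there are sos polynomials $\sigma_0,\sigma_1$ of degrees at most $d$ and $d-2$ such that
$$p=\sigma_0+\sigma_1\cdot(\delta^2t^2-\|y\|^2). \tag{2}$$

We denote by $r(p)$ the least number of polyhedra and caps that cover $\mathbb R^n$ and on each of which $p$ is certified.

*Remark 1.* The caps in [1] are described by positive multiples of the forms $\sum_{k=1}^{d'/2}(\delta^{2k}t^{2k}-\|y\|^{2k})t^{d'-2k}$, with $d'\le d$ even. Each is $\delta^2t^2-\|y\|^2$ times an sos form, so these certificates are of type (2).

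On a simplicial cone $\operatorname{cone}\{V\}$, the test in [1, Section 4] asks that $p(Vx)$ have nonnegative coefficients, which gives (1). A nonnegative bound in [1, Algorithm 2] makes $p(V(x_1^2,\dots,x_n^2)^T)$ sos, and averaging over sign changes of the variables again gives (1).

Throughout, $c$ and $C$ denote positive constants that depend only on $d$ and may change between occurrences. Logarithms are natural. "With high probability" means with probability tending to one as $n\to\infty$. We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix, or tensor, and $\|\cdot\|_{\rm op}$ for the spectral norm. The standard concentration inequalities, net bounds, and estimates on norms of random matrices that we use can be found in [4, 16].

## 3 A Sharp Bound for Random Forms

Fix an even $d\ge4$. Let $T\in(\mathbb R^n)^{\otimes d}$ have independent standard Gaussian entries, and put
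$$T(x)=\langle T,x^{\otimes d}\rangle,\qquad p_\gamma(x)=\gamma\|x\|^d+T(x).$$
A standard net argument gives a constant $\kappa=\kappa(d)\ge1$ such that, with high probability, $|T(x)|\le\kappa\sqrt n/2$ on the unit sphere. For $\gamma\ge\kappa\sqrt n$, we then have
$$\gamma/2\le p_\gamma(x)\le3\gamma/2\qquad\text{whenever }\|x\|=1. \tag{3}$$

**Theorem 1.** *Let $\kappa\sqrt n\le\gamma\le n^{d/4}$. With high probability,*
$$\big(c\,n^{1/4}\gamma^{-1/d}\big)^n\le r(p_\gamma)\le\big(C\,n^{1/4}\gamma^{-1/d}\big)^n.$$
*The upper bound is attained by caps that do not depend on $T$. In particular, for $\gamma=\kappa\sqrt n$,*
$$\log r(p_\gamma)=\Big(\frac14-\frac1{2d}\Big)n\log n+O(n).$$

*Remark 2.* At $\gamma=\kappa\sqrt n$, the theorem shows that the number of regions is superpolynomial in the size of Reznick's identity. The contrast is stronger at the other end of the range. For $\gamma=\epsilon n^{d/4}$ with a small constant $\epsilon$, at least $2^n$ regions are needed. A single identity of polylogarithmic degree, and hence quasipolynomial size, suffices there by [3, Theorem 1.2 and Remark 1.3].

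The proof has three steps. Section 3.1 shows that an identity on a polyhedron bounds a certain norm of $p$, after the space is rescaled to fit the polyhedron. Section 3.2 turns this into a bound on the volume of every region. Section 3.3 constructs the caps.

### 3.1 A Local Obstruction

We identify a form $f$ with its symmetric coefficient tensor. Then $\|fg\|\le\|f\|\|g\|$, and $\|f\circ M\|\le\|M\|_{\rm op}^{\deg f}\|f\|$ for every matrix $M$. For $f$ of degree $d$, define
$$\nu(f)=\inf\Big\{\sum_i\|f_i\|\|f_i'\|\ \Big|\ f=\sum_i f_if_i',\ \ f_i,f_i'\text{ forms of degree }d/2\Big\}.$$
The function $\nu$ is a norm. For a symmetric tensor $G$ of order $d$, let $\|G\|_{\rm op}$ be the spectral norm of its $n^{d/2}\times n^{d/2}$ flattening. It follows from the definitions that
$$\nu(f\circ M)\le\|M\|_{\rm op}^d\,\nu(f),\qquad \langle G,f\rangle\le\|G\|_{\rm op}\,\nu(f). \tag{4}$$
Let $\mathbb B$ denote the unit ball of $\mathbb R^n$.

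**Lemma 2.** *Suppose that a nonnegative form $p$ of degree $d$ is certified on a polyhedron $\Omega$, and that $\Omega\cap\mathbb B$ has positive volume. Let $\Gamma$ be the covariance matrix of the uniform distribution on $\Omega\cap\mathbb B$. Then*
$$\nu(p\circ\Gamma^{1/2})\le C\max_{\|x\|=1}p(x).$$

*Proof.* Let $U$ be uniform on $\Omega\cap\mathbb B$, and let $a=\mathbb EU$. Then $\|a\|\le1$ and $\operatorname{tr}\Gamma\le1$. Since $a$ is an interior point of $\Omega$, we may rescale the $\ell_j$ so that $\ell_j(a)=1$.

A nonnegative random variable $\xi$ with a log-concave density satisfies $\mathbb E\xi^2\le2(\mathbb E\xi)^2$ [11, Lemma 5.3]. Hence $\operatorname{Var}\ell_j(U)\le1$ for all $j$.

Let $Z$ be a standard Gaussian vector, and put $X=a+\theta\Gamma^{1/2}Z$, where $\theta\in(0,1]$ will be chosen shortly. By the variance bound,
$$\ell_j(X)=1+u_j^TZ\qquad\text{with }\|u_j\|\le\theta.$$
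Let $\pi_i=\prod_{j\in I_i}\ell_j(X)$. Since $|I_i|\le d$, expanding the product gives $(\mathbb E(\pi_i-1)^2)^{1/2}\le C\theta$.

Gaussian hypercontractivity states that $\mathbb Eg(Z)^4\le9^{\deg g}(\mathbb Eg(Z)^2)^2$ for every polynomial $g$. With the Cauchy–Schwarz inequality, this yields
$$\big|\mathbb E[(\pi_i-1)g_i(X)^2]\big|\le C\theta\,\mathbb Eg_i(X)^2.$$
Fix $\theta=\theta(d)$ so that $C\theta\le1/2$ in this inequality. Taking expectations in (1), we obtain
$$\sum_i\mathbb Eg_i(X)^2\le2\,\mathbb Ep(X)\le2\,\mathbb E\|X\|^d\max_{\|x\|=1}p(x)\le C\max_{\|x\|=1}p(x). \tag{5}$$

Let $\hat g_i(z)$ be the leading form of $g_i(a+\theta\Gamma^{1/2}z)$. The top Hermite component of $g_i(X)$ has second moment $(\deg g_i)!\,\|\hat g_i\|^2$. Therefore $\|\hat g_i\|^2\le\mathbb Eg_i(X)^2$.

Now substitute $x=a+\theta\Gamma^{1/2}z$ in (1) and compare the terms of degree $d$:
$$\theta^d\,p(\Gamma^{1/2}z)=\sum_{i:\ 2\deg g_i+|I_i|=d}\hat g_i(z)^2\prod_{j\in I_i}u_j^Tz.$$
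Each $|I_i|$ in this sum is even. Splitting $I_i$ into halves writes the $i$-th term as a product of two forms of degree $d/2$, each of norm at most $\|\hat g_i\|$. The claim follows from (5). ∎

### 3.2 From the Local Obstruction to a Global Lower Bound

Since the regions may depend on $T$, we need an estimate that holds on all large subspaces at once. Let $G$ be the symmetrization of $T$.

**Lemma 3.** *With high probability, $\|G\|_{\rm op}\le3n^{d/4}$, and the form $T\circ\Pi$ satisfies $\|T\circ\Pi\|^2\ge ck^d$ for every orthogonal projection $\Pi$ of rank $k\ge n/\log n$.*

*Proof.* The flattening of $G$ is an average of $d!$ square matrices of size $n^{d/2}$, each with independent standard Gaussian entries. This gives the first claim.

For fixed $\Pi$, the tensor of $T\circ\Pi$ is the orthogonal projection of $T$ onto a space of dimension $D=\binom{k+d-1}{d}\ge k^d/d!$. Its norm is at least $\sqrt D/2$, except with probability $e^{-cD}$.

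The projections of rank $k$ have an $n^{-d}$-net in spectral norm with $e^{O(n^2\log n)}$ elements. Since $D\ge c(n/\log n)^4$, a union bound applies to all net points and all $k$. Finally, $\|T\|\le2n^{d/2}$ with high probability. In that case, replacing $\Pi$ by the nearest net point changes $\|T\circ\Pi\|$ by at most $dn^{-d}\|T\|=o(1)$. ∎

*Proof of the lower bound in Theorem 1.* Assume (3) and the conclusions of Lemma 3. It suffices to show that every region $\Omega$ on which $p_\gamma$ is certified satisfies
$$\operatorname{vol}(\Omega\cap\mathbb B)\le\big(C\gamma^{1/d}n^{-1/4}\big)^n\operatorname{vol}(\mathbb B). \tag{6}$$

First let $\Omega$ be a polyhedron for which this volume is positive. Take $\Gamma$ as in Lemma 2, and let $1\ge s_1\ge\dots\ge s_n>0$ be the eigenvalues of $\Gamma^{1/2}$.

In an eigenbasis, $\|\Gamma^{1/2}z\|^d=(\sum_i s_i^2z_i^2)^{d/2}$. Expanding this into squares of monomials shows that its $\nu$-norm is at most $(\operatorname{tr}\Gamma)^{d/2}\le1$. Lemma 2 and the triangle inequality therefore give $\nu(T\circ\Gamma^{1/2})\le C\gamma$.

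Let $k\ge n/\log n$, and let $\Pi$ project onto the span of the first $k$ eigenvectors. Since $\|\Gamma^{-1/2}\Pi\|_{\rm op}=1/s_k$, it follows from (4) and Lemma 3 that
$$ck^d\le\|T\circ\Pi\|^2=\langle G,T\circ\Pi\rangle\le3n^{d/4}s_k^{-d}\,\nu(T\circ\Gamma^{1/2})\le C\gamma n^{d/4}s_k^{-d}.$$
Thus $s_k\le C\gamma^{1/d}n^{1/4}/k$.

For $k<n/\log n$, the same bound holds with an extra factor $n$, because $s_k\le1$. The extra factors multiply to at most $n^{n/\log n}=e^n$. Using $n!\ge(n/e)^n$, we get
$$\prod_{k=1}^n s_k\le\big(C\gamma^{1/d}n^{-3/4}\big)^n.$$
The Gaussian distribution has the largest entropy among distributions with a given covariance, so $\operatorname{vol}(\Omega\cap\mathbb B)\le(2\pi e)^{n/2}\prod_k s_k$. Since $\operatorname{vol}(\mathbb B)\ge(2/\sqrt n)^n$, this proves (6) for polyhedra.

Now let $\Omega$ be a cap. Choose orthonormal coordinates $y_1,\dots,y_{n-1}$ on $v^\perp$, and put $\alpha=\delta/\sqrt{n-1}$. The identity
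$$\delta^2t^2-\|y\|^2=\sum_{i=1}^{n-1}(\alpha t-y_i)(\alpha t+y_i)$$
turns (2) into a certificate on the polyhedron $\Omega'=\{|y_i|\le\alpha t\text{ for all }i\}$.

The part of $\Omega'$ with $t\le1/2$ lies in $\mathbb B$ and has volume $2^{-n}(2\alpha)^{n-1}/n$. The part of $\Omega$ with $|t|\le1$ has volume at most $2(\sqrt{2\pi e}\,\alpha)^{n-1}/n$. Hence $\operatorname{vol}(\Omega\cap\mathbb B)\le C^n\operatorname{vol}(\Omega'\cap\mathbb B)$, and (6) follows from the polyhedral case. ∎

### 3.3 A Matching Construction with Spherical Caps

Let $\mathcal M$ be the cone of polynomials $\sigma_0(y)+\sigma_1(y)(1-\|y\|^2)$ on $\mathbb R^n$, where $\sigma_0,\sigma_1$ are sos of degrees at most $d$ and $d-2$. It contains $1-\|y\|^{2i}$ for $i\le d/2$. For a tensor $S$ of order $1\le j\le d$, write $S(y)=\langle S,y^{\otimes j}\rangle$ and define
$$\beta(S)=\inf\{b\mid b+S(y)\in\mathcal M\}.$$
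The treatment of odd orders in the next lemma follows the Cauchy–Schwarz argument of [10].

**Lemma 4.** *The function $\beta$ is $1$-Lipschitz. If $S$ has independent standard Gaussian entries, then $\mathbb E\beta(S)$ is at most $\sqrt n$ for $j=1$, at most $2n^{j/4}$ for even $j$, and at most $Cn^{j/4}\log n$ for odd $j\ge3$.*

*Proof.* Let $b$ be the spectral norm of the $n^{\lfloor j/2\rfloor}\times n^{\lceil j/2\rceil}$ flattening of $S$. Then
$$S(y)+\tfrac b2\big(\|y\|^{2\lfloor j/2\rfloor}+\|y\|^{2\lceil j/2\rceil}\big)$$
is sos, so $\beta(S)\le b\le\|S\|$. Since $\beta$ is subadditive, it is $1$-Lipschitz. The bounds for $j=1$ and for even $j$ follow as well.

Let $j=2h+1\ge3$, so that $2h+2\le d$. Write
$$S(y)=\sum_{a\in[n]^h}y^at_a(y),\qquad y^a=y_{a_1}\cdots y_{a_h},\qquad t_a(y)=y^TA_ay^{\otimes h},$$
where the $A_a$ are independent $n\times n^h$ Gaussian matrices. Put $R=\sum_a(A_a\otimes A_a^T-\mathbb E[A_a\otimes A_a^T])$ and $z=y^{\otimes(h+1)}$. Then
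$$\sum_at_a^2=n^h\|y\|^{2h+2}+z^TRz.$$
With $b=(n^h+\|R\|_{\rm op})^{1/2}$, the right side of the identity
$$2bS(y)+b^2\big(\|y\|^{2h}+\|y\|^{2h+2}\big)=\sum_a(by^a+t_a)^2+\Big(b^2\|y\|^{2h+2}-\sum_at_a^2\Big)$$
is therefore sos. Hence $\beta(S)\le b$.

It remains to bound $\mathbb E\|R\|_{\rm op}$. Let $B_a$ be independent copies of the $A_a$. By Jensen's inequality, replacing the expectations in $R$ by $B_a\otimes B_a^T$ can only increase the expected norm. Rotating each pair $(A_a,B_a)$ by $\pi/4$ then gives
$$\mathbb E\|R\|_{\rm op}\le2\,\mathbb E\|Y\|_{\rm op},\qquad Y=\sum_aA_a\otimes B_a^T.$$

A centered $N\times N$ matrix $Y$ with jointly Gaussian entries has expected spectral norm at most $\sqrt{2w\log(2N)}$, where $w=\max\{\|\mathbb EYY^T\|_{\rm op},\|\mathbb EY^TY\|_{\rm op}\}$ [15, Theorem 4.1.1]. Conditionally on the $B_a$, we have
$$w=\max\Big\{n^h\Big\|\sum_aB_a^TB_a\Big\|_{\rm op},\ n\Big\|\sum_aB_aB_a^T\Big\|_{\rm op}\Big\}.$$
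These two norms are the squared spectral norms of standard Gaussian matrices of sizes $n^{h+1}\times n^h$ and $n\times n^{2h}$. Thus $\mathbb E\sqrt w\le4n^{j/2}$, and $\mathbb E\|R\|_{\rm op}\le Cn^{j/2}\sqrt{\log n}$. The claim follows from $\mathbb E\beta(S)\le(n^h+\mathbb E\|R\|_{\rm op})^{1/2}$. ∎

*Proof of the upper bound in Theorem 1.* Let $K=K(d)$ be a large constant, and put
$$m=\lceil Kn^{1/4}\gamma^{-1/d}\rceil\ge K,\qquad\delta=1/m.$$
Fix a $(\delta/2)$-net $\mathcal N$ of the unit sphere with at most $(1+4m)^n$ points. The caps with parameter $\delta$ and centers in $\mathcal N$ cover $\mathbb R^n$.

For $v\in\mathcal N$ and $y\perp v$, we have
$$p_\gamma(v+\delta y)=p_\gamma(v)+\gamma\big((1+\delta^2\|y\|^2)^{d/2}-1\big)+\sum_{\emptyset\ne I\subseteq[d]}\delta^{|I|}T_{v,I}(y), \tag{7}$$
where $T_{v,I}$ is obtained by contracting $T$ with $v$ in the positions outside $I$. Each $T_{v,I}$ has independent standard Gaussian entries. By Gaussian concentration and a union bound, with high probability,
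$$\beta(T_{v,I})\le\mathbb E\beta(T_{v,I})+2\sqrt{n\log(1+4m)}\qquad\text{for all }v\text{ and }I.$$

Since $\delta^jn^{j/4}\le K^{-j}\gamma^{j/d}$, Lemma 4 gives
$$\sum_I\delta^{|I|}\beta(T_{v,I})\le\frac{2\gamma}{K^d}+C\gamma^{1-1/d}\log n+C\sqrt n\,\frac{\sqrt{\log(1+4m)}}{m}.$$
Recall that $\gamma\ge\sqrt n$ and $m\ge K$. The right side is thus less than $\gamma/2$ when $K$ and then $n$ are large.

By (3), $p_\gamma(v)\ge\gamma/2$, and the middle term of (7) is sos. So the right side of (7) belongs to $\mathcal M$. Restricting to $v^\perp$, replacing $y$ by $y/(\delta t)$, and multiplying by $t^d$ gives (2). ∎

## 4 The Case of Matrix Copositivity

A symmetric matrix $Q$ is *copositive* if $x^TQx\ge0$ on the unit simplex $\Delta\subset\mathbb R^n$. We say that a matrix *is $P+N$* if it is the sum of a positive semidefinite matrix and a nonnegative matrix.

**Definition 2.** A *subdivision* of the orthant is a finite family of invertible nonnegative $n\times n$ matrices $V$ whose cones cover the orthant. Overlaps are allowed. We denote by $r_+(Q)$ the least size of a subdivision for which every $V^TQV$ is $P+N$.

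These are the disjunctive $P+N$ proofs of [1] whose cones lie inside the orthant. They include the family in [1, Theorem 11]. They also include every copositivity certificate that [1, Algorithm 3] can produce, however the simplices are split.

We say that $Q$ *has margin $\eta$* if $x^TQx\ge\eta$ on $\Delta$ and $|Q_{ij}|\le1$ for $i\ne j$. The diagonal entries are not bounded above. Let $R(n,\eta)$ be the largest value of $r_+(Q)$ over such matrices.

**Theorem 5.** *For all large $n$ and all $n^{-1/4}\log n\le\eta\le1$,*
$$\Big(\frac1{151\sqrt\eta}\Big)^n\le R(n,\eta)\le\Big(\frac7{\sqrt\eta}\Big)^n.$$
*The upper bound is attained by a subdivision that depends only on $n$ and $\eta$.*

Section 4.1 constructs the hard matrices, and Section 4.2 proves the theorem. Section 4.3 treats matrices without a margin.

### 4.1 A Family of Hard Matrices

Let $A$ be a symmetric matrix with zero diagonal and independent uniform signs above the diagonal. With high probability, $\|A\|_{\rm op}\le3\sqrt n$. For $n^{-1/4}\log n\le\tau\le1$, define
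$$Q=\lambda I-A+2\tau J,\qquad\lambda=\frac{13\log n}{\tau}, \tag{8}$$
where $J$ is the all-ones matrix. We first show that $Q$ is strictly copositive, using Maurey's sampling argument.

**Lemma 6.** *With high probability, $x^TQx\ge\tau$ on $\Delta$.*

*Proof.* Put $s=\lceil24\tau^{-2}\log n\rceil$ and $u=\sqrt{6s\log n}$. Then $u\le\lambda$ and $u/(s-1)\le\tau$.

For fixed $z$, Hoeffding's inequality gives $\Pr(z^TAz>u\|z\|^2)\le e^{-u^2/4}=n^{-3s/2}$. There are at most $n^s$ averages $z$ of $s$ standard basis vectors. With high probability, all of them satisfy $z^TAz\le u\|z\|^2$.

Given $x\in\Delta$, draw the $s$ basis vectors independently with probabilities $x_i$. Taking expectations gives
$$(1-1/s)\,x^TAx\le u\big((1-1/s)\|x\|^2+1/s\big).$$
Thus $x^TAx\le\lambda\|x\|^2+\tau$, as required. ∎

Write $\|M\|_1$ for the sum of the absolute values of the entries of $M$, and $\|M\|_*$ for the sum of its singular values. Call a nonnegative $n\times k$ matrix $W$, with $k\le n$, *admissible* if:

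- its row sums are at most $1$;
- its column sums are at most $n/k$;
- each column has Euclidean norm $4\sqrt\tau\,n/k$.

The next lemma is a variant of the counting argument for rigidity of random matrices. Its point is that the estimate holds for all admissible $W$ simultaneously.

**Lemma 7.** *With high probability, $\|W^TAW-L\|_1\ge6\tau n^2$ for every $k$, every admissible $n\times k$ matrix $W$, and every $k\times k$ matrix $L$ with $\|L\|_*\le500\,n^2(\log n)/k$.*

*Proof.* First fix $W$ and an arbitrary $k\times k$ matrix $L$. Let $w_1,\dots,w_k$ be the columns of $W$, and let $\rho$ be their common norm.

The entry $w_i^TAw_j$ is a linear combination of independent signs. Because $W\ge0$, the sum of the squares of its coefficients is at least
$$\rho^4-(w_i^Tw_j)^2\ge(\rho^2-w_i^Tw_j)^2.$$
Khintchine's inequality gives $\mathbb E|w_i^TAw_j|\ge(\rho^2-w_i^Tw_j)/\sqrt2$. Since $A$ and $-A$ have the same distribution,
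$$\mathbb E\|W^TAW-L\|_1\ge\mathbb E\|W^TAW\|_1\ge\frac{\rho^2k^2-\|W\mathbf 1\|^2}{\sqrt2}\ge\frac{16\tau n^2-n}{\sqrt2}\ge10\tau n^2.$$
By the bound on row sums, flipping one sign changes $\|W^TAW-L\|_1$ by at most $4$. The bounded differences inequality yields
$$\Pr\big(\|W^TAW-L\|_1<9\tau n^2\big)\le e^{-\tau^2n^2/4}. \tag{9}$$

We next discretize $W$. Round its entries down to multiples of $1/t$, where $t=\lceil144/\tau^2\rceil$. Since the row sums are at most $1$, there are at most $(n+1)^{tn}$ outcomes. Choose one admissible representative $W'$ for each outcome that occurs.

The rounding errors lie in $[0,1/t]$ and sum to at most $n$, so $\|W-W'\|\le2\sqrt{n/t}$. The bounds on row and column sums give $\|W\|_{\rm op},\|W'\|_{\rm op}\le\sqrt{n/k}$. When $\|A\|_{\rm op}\le3\sqrt n$, it follows that
$$\|W^TAW-W'^TAW'\|_1\le k\cdot3\sqrt n\cdot2\sqrt{n/k}\cdot2\sqrt{n/t}\le\tau n^2.$$

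To discretize $L$, keep its $b=\lceil(500\tau^{-1}\log n)^2\rceil$ largest singular values, and note that $b=O(\sqrt n)$. The error in $\|\cdot\|_1$ is at most $k\|L\|_*/\sqrt b\le\tau n^2$.

Write the truncated matrix as $XY^T$, where $X$ and $Y$ are $k\times b$ with entries bounded by $n^2$ in absolute value. Rounding these entries to multiples of $n^{-6}$ adds an error of at most $1$ for large $n$. This leaves $e^{O(nb\log n)}$ possible matrices.

In total, over all $k$, there are $\exp(O(\tau^{-2}n\log^3n))$ discretized pairs. Since $\tau^4n\ge\log^4n$, the exponent is $o(\tau^2n^2)$. By (9), with high probability all these pairs have distance at least $9\tau n^2$. Discretization loses at most $2\tau n^2+1$, which proves the lemma. ∎

### 4.2 Proof of Theorem 5

*Lower bound.* The claim is trivial if $\eta>1/3$. Otherwise, take $\tau=3\eta$, and fix $A$ with $\|A\|_{\rm op}\le3\sqrt n$ satisfying Lemmas 6 and 7. For $Q$ as in (8), the matrix $Q/3$ has margin $\eta$.

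Let $V\ge0$ be invertible, and suppose that $V^TQV$ is $P+N$. Put $\Omega=\operatorname{cone}\{V\}\cap[0,1]^n$. We show that
$$\operatorname{vol}(\Omega)\le(32e\sqrt\tau)^n. \tag{10}$$
This suffices, since the cones of a subdivision cover $[0,1]^n$ and $32e\sqrt3<151$.

We begin with an averaging argument of Stein [14]. The function $x\mapsto\operatorname{vol}(\Omega\cap(2x-\Omega))$ is supported on $\Omega$ and has integral $2^{-n}\operatorname{vol}(\Omega)^2$. It is therefore at least $2^{-n}\operatorname{vol}(\Omega)$ at some point $x=Vz$ of $\Omega$.

Let $W=V\operatorname{diag}(z)$. Then $\Omega\cap(2x-\Omega)\subseteq W[0,2]^n$, so
$$\operatorname{vol}(\Omega)\le4^n|\det W|. \tag{11}$$
The matrix $W$ is nonnegative. Its row sums are at most $1$, because $W\mathbf 1=x$. Moreover, $W^TQW=P+N$ with $P\succeq0$ and $N\ge0$, and for large $n$,
$$\|N\|_1\le x^TQx\le\lambda n+3n^{3/2}+2\tau n^2\le3\tau n^2.$$

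Let $\rho_1\ge\dots\ge\rho_n$ be the norms of the columns of $W$. We claim that $\rho_j<8\sqrt\tau\,n/j$ for all $j$.

Suppose this fails for some $j$, and let $k=\lceil j/2\rceil$. At most $k-1$ columns have sum greater than $n/k$. Among the $j$ longest columns, we can therefore select $k$ with sum at most $n/k$. Scaling them down to norm $4\sqrt\tau\,n/k$ gives an admissible matrix $\tilde W$. The decomposition restricts to
$$\tilde W^TQ\tilde W=\tilde P+\tilde N,\qquad\tilde P\succeq0,\quad\tilde N\ge0,\quad\|\tilde N\|_1\le3\tau n^2.$$

Put $E=\tilde W^T(\lambda I+2\tau J)\tilde W\succeq0$ and $L=E-\tilde P$. Admissibility gives
$$\operatorname{tr}E\le(208\log n+2)\frac{n^2}k,\qquad\operatorname{tr}\tilde P\le\operatorname{tr}E+|\operatorname{tr}\tilde W^TA\tilde W|\le\operatorname{tr}E+\frac{n^2}k.$$
Hence $\|L\|_*\le500\,n^2(\log n)/k$. But $\tilde W^TA\tilde W-L=-\tilde N$, which contradicts Lemma 7. This proves the claim.

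Hadamard's inequality now gives $|\det W|\le(8\sqrt\tau\,n)^n/n!\le(8e\sqrt\tau)^n$. With (11), this proves (10).

*Upper bound.* Let $m=\lceil\sqrt{2/\eta}\rceil$. For each nonnegative integer vector $a$ with entries summing to $(m-1)n$, let
$$V_a=\frac{a\mathbf 1^T+nI}{mn}.$$
These matrices are invertible, and their number is $\binom{mn-1}{n-1}\le(em)^n\le(7/\sqrt\eta)^n$.

For $x\in\Delta$, we have $\sum_i\lfloor mnx_i\rfloor>(m-1)n$, so some such $a$ satisfies $a\le mnx$. Then $x=V_ay$ with $y=mx-a/n\in\Delta$. Thus the $V_a$ form a subdivision.

Let $Q$ have margin $\eta$, and let $O$ be its off-diagonal part. The entries of $O+J$ lie in $[0,2]$. Consider
$$f(y)=y^TV_a^TQV_ay-m^{-2}y^T(O+J)y.$$
On $\Delta$, we have $f\ge\eta-2/m^2\ge0$. On the hyperplane $\mathbf 1^Ty=1$, the function $f$ equals $m^{-2}\sum_iQ_{ii}y_i^2$ plus an affine function.

Let $y^*$ minimize $f$ over $\Delta$. Expanding around $y^*$ and homogenizing gives
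$$f(y)=m^{-2}\sum_iQ_{ii}\big(y_i-y_i^*\mathbf 1^Ty\big)^2+(b^Ty)(\mathbf 1^Ty),$$
where $b\ge0$ by first-order optimality and $f(y^*)\ge0$. Since $Q_{ii}\ge0$ and $O+J\ge0$, the matrix $V_a^TQV_a$ is $P+N$. ∎

### 4.3 Matrices Without a Margin

Let $R(n)$ be the supremum of $r_+(Q)$ over all copositive $n\times n$ matrices, including those with zeros in $\Delta$. Diananda's theorem [6] says that $R(n)=1$ for $n\le4$. The Horn matrix is not $P+N$, and a proof for it with two cones is given in [1]. We extend that proof to all copositive $5\times5$ matrices.

**Theorem 8.** *We have $R(5)=2$ and $R(n)\le n!/60$ for $n\ge5$. Moreover, $R(n)\ge n^{n/8-o(n)}$. In particular, $R(n)=n^{\Theta(n)}$.*

*Proof.* The asymptotic lower bound is Theorem 5 with $\eta=n^{-1/4}\log n$. The Horn matrix gives $R(5)\ge2$.

The inequality $R(n)\le nR(n-1)$ follows from a recursive refinement as in [2], which we recall. Let $v$ minimize $x^TQx$ over $\Delta$. First-order optimality gives $Qv\ge(v^TQv)\mathbf 1\ge0$. Subdivide each facet $\{x_i=0\}$ of the orthant with $v_i>0$, and add $v$ as a generator of every cone. The resulting cones cover the orthant. The new row and column of each $V^TQV$ are nonnegative, so the matrix remains $P+N$.

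It remains to show that $R(5)\le2$. For $\theta\in\mathbb R^5$, let $S(\theta)$ be the symmetric matrix with entries
$$S_{ii}=1,\qquad S_{i,i+1}=-\cos\theta_i,\qquad S_{i,i+2}=\cos(\theta_i+\theta_{i+1}),$$
where indices are taken modulo $5$.

Dickinson, Dür, Gijben, and Hildebrand [8], building on [9], proved the following. Up to a permutation and a positive scaling of the variables, every copositive $5\times5$ matrix that is not $P+N$ equals $S(\theta)$ plus a nonnegative matrix, where $\theta\ge0$ and $\Theta=\sum_i\theta_i<\pi$. It therefore suffices to treat $S=S(\theta)$.

Put $a_i=\cos(\Theta/2-\theta_i)$ and $b_i=\cos(\Theta/2-\theta_i-\theta_{i+1})$. These numbers are positive. Let
$$\sigma(x)=\Big|\sum_{j=1}^5(-1)^je^{\mathrm i(\theta_1+\dots+\theta_{j-1})}x_j\Big|^2,$$
and let $\sigma'$ be obtained from $\sigma$ by adding $3$ to the indices of all $x_j$ and $\theta_j$. Comparing coefficients gives
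$$\begin{aligned}x^TSx&=\sigma(x)+4\cos(\Theta/2)\big[b_5x_2x_5+x_1(b_4x_4-a_5x_5)\big]\\&=\sigma'(x)+4\cos(\Theta/2)\big[b_2x_2x_4+x_3(b_3x_5-a_3x_4)\big].\end{aligned}$$

The hyperplane $b_4x_4=a_5x_5$ cuts the orthant into two simplicial cones. On the cone where $b_4x_4\ge a_5x_5$, every linear factor in the first bracket is nonnegative. On the other cone, every linear factor in the second bracket is nonnegative, because
$$b_3b_4-a_3a_5=\sin(\theta_1+\theta_2)\sin\theta_4\ge0.$$
In the coordinates of each cone, the corresponding identity is a $P+N$ decomposition. ∎

## 5 Conclusions and Future Directions

We showed that disjunctive proofs in the degree of the polynomial need $n^{\Theta(n)}$ polyhedra or caps, even for well-conditioned random forms. The same growth holds in the worst case for copositivity proofs based on subdivisions of the orthant. In the settings of Theorems 1 and 5, tailoring the regions to a hard instance saves at most a factor $2^{O(n)}$ over a fixed family.

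Two questions about copositivity remain. The first is to close the gap between the constants $1/8$ and $1$ in the bounds on $\log R(n)/(n\log n)$. The second concerns cones that extend outside the orthant, which the definition in [1] permits. Our proof uses $V\ge0$, and we do not know whether $2^{O(n)}$ such cones always suffice.

We close with an open problem on forms. Lemma 2 relies on convexity of the region, so it does not apply to the nonconvex regions that the alternating maximization method of [1] can produce. Does the quartic $p_{\kappa\sqrt n}$ have a degree-four disjunctive proof with $2^{O(n)}$ regions defined by arbitrary quadratic inequalities?
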